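# Linear feature spaces with gradient-based error bounds: a universal construction and its limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient-based dimension reduction approximates a function $u$ of $d$ variables by $f\circ g$, where the $m$ features $g$ minimize an alignment loss $J(g)$. We ask on which linear spaces of features this loss controls the mean squared error $\mathcal E(g)$ of the best profile $f$. Let $d\ge3$, and let the input have a positive, continuous, bounded density on a connected open set and satisfy a Poincaré inequality. We construct a sequence of spaces of continuous piecewise affine features along which $\inf J\to0$ for every $u$ with square-integrable gradient. Each space satisfies $\mathcal E\le CJ$ for $m=1$ and $\mathcal E\le C\|u\|_\infty J^{1/2}$ for $m\le d-2$. The constant is independent of $u$ and $g$, but diverges along the sequence. For $m\ge2$, the exponent $1/2$ cannot be raised in any piecewise affine space with independent affine degrees of freedom on two cubes. We also find a sharp threshold for features that embed the closure of a bounded domain, as an immersion on a dense open set. If $m<d\le2m$ and $J=0$ always implies $\mathcal E=0$, the space has at most $d+1$ nonconstant basis functions. On convex polytopes this bound is attained, and there is no bound once $d\ge2m+1$.

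## 1 Introduction

A surrogate for an expensive model $u$ with a high-dimensional random input $X$ is easier to build when $u$ depends mostly on a few features. One then looks for a feature map $g$ with values in $\mathbb R^m$ that makes
$$
\mathcal E(g)=\min_{f:\mathbb R^m\to\mathbb R}\mathbb E\big[(u(X)-f\circ g(X))^2\big]
$$
small. For linear $g$, the active subspace method minimizes a gradient-based upper bound on this error [6, 17]. Bigoni, Marzouk, Prieur and Zahm [4] extended the approach to nonlinear features through the loss
$$
J(g)=\mathbb E\big[\|\nabla u(X)-\Pi_{\operatorname{range}(\nabla g(X)^T)}\nabla u(X)\|^2\big].
$$
For a class $\mathcal G_m$ of $C^1$ submersions whose level sets have uniformly bounded Poincaré constants, they proved [4, Proposition 2.9] that
$$
\mathcal E(g)\le C\,J(g)\qquad\text{for all }u\text{ and all }g\in\mathcal G_m. \tag{1}
$$
They left open the problem of guaranteeing a finite constant for a tractable space of nonlinear features. Even the weaker implication $J(g)=0\Rightarrow u=f\circ g$ rests on an assumption that the level sets of $g$ are connected [4, Assumption 2.2].

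Two kinds of classes have been used. Components of diffeomorphisms [15, 18] have connected level sets, but they form a nonconvex set, and connectedness alone does not bound the constant [12, Appendix A.2]. *Linear spaces* of features are convenient for optimization, since they lead to Rayleigh quotients [4] and quadratic surrogates [11, 12]. For these spaces, Nouy and Pasco [11, Section 2.2.2] observe that quadratic features already have disconnected level sets, and report that no way of controlling the constant is known.

### 1.1 Contribution

We study how far (1) can hold on a linear space of Lipschitz features. We obtain three results.

- **A universal construction (Theorem 3.1).** Let $d\ge3$, and let $X$ satisfy Assumption 2.1 and a Poincaré inequality. Given disjoint cubes, we build a space of continuous piecewise affine features that reproduces an arbitrary affine function on each cube. For $m\le d-2$, *every* $m$-tuple of features has connected level sets and satisfies $\mathcal E\le C\|u\|_\infty J^{1/2}$. For $m=1$, the bound (1) holds.
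- **Optimality of the exponent (Theorem 4.1).** For $m\ge2$, no piecewise affine space with this reproduction property on two cubes allows an exponent above $1/2$.
- **A threshold at $d=2m$ (Theorem 5.1).** Suppose the domain is bounded and the features embed its closure in the sense of Definition 2.2. This covers $C^1$ spaces that contain the linear functions. If $m<d\le2m$, any $d+2$ independent features admit an example with $J=0<\mathcal E$. On convex polytopes, neither the number $d+2$ nor the condition $d\le2m$ can be improved.

The first result solves the problem of [4] for one feature, with $C^1$ submersions replaced by Lipschitz maps. To our knowledge it gives the first universal family of linear spaces that satisfy (1). It is a finiteness result: the constant must grow as the cubes fill the domain (Proposition 4.2).

Several ideas come from the theory of tight embeddings. Kuiper [9] bounded the ambient dimension of smooth tight submanifolds, while Banchoff [3] used complete graphs to build tight polyhedral surfaces in every dimension. Neighborly triangulations and the van Kampen–Flores obstruction are standard tools in the polyhedral theory [8]. Our lower bound applies to arbitrary compact sets, and uses the device of adding a constraint coordinate to a Borsuk–Ulam map [5]. Connecting fibers by tubes in dimension at least three is familiar from the construction of monotone maps [16].

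Section 2 fixes the setting. Section 3 contains the construction, and Section 4 the lower bounds on its exponent and constant. Section 5 treats features that separate points. The construction uses a colored triangulation, which is built in Appendix A.

## 2 Linear spaces of features

### 2.1 Problem statement

The following assumption is in force throughout.

**Assumption 2.1.** The set $\mathcal X\subseteq\mathbb R^d$ is open and connected, with $d\ge2$. The random vector $X$ takes values in $\mathcal X$ and has a density $\pi$ that is positive, continuous and bounded on $\mathcal X$.

A *model* is a locally Lipschitz function $u:\mathcal X\to\mathbb R$ with $\mathbb E[u(X)^2+\|\nabla u(X)\|^2]<\infty$. We say that $X$ satisfies a Poincaré inequality if $\operatorname{Var}u(X)\le C_P\,\mathbb E\|\nabla u(X)\|^2$ for all models. Nondegenerate Gaussian vectors and uniform vectors on convex bodies do.

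A *feature space* is a finite-dimensional linear space $V$ of Lipschitz functions on $\overline{\mathcal X}$ that contains the constants. We fix a basis $1,\Phi_1,\dots,\Phi_K$ and write $\Phi=(\Phi_1,\dots,\Phi_K)$. The feature maps $g\in V^m$ are the affine functions of $\Phi$ with values in $\mathbb R^m$. Their Jacobians exist almost everywhere, so $J(g)$ is defined whatever their rank.

A *cube* is a closed axis-parallel cube contained in $\mathcal X$. We abbreviate "piecewise linear" to PL, and refer to [14] for basic PL topology.

**Definition 2.2.** A feature space $V$ is

- *piecewise affine* if $\Phi$ is affine on each of finitely many $d$-simplices and constant on the rest of $\mathcal X$;
- *free* on disjoint cubes $Q_1,\dots,Q_n$ if, for all affine functions $\ell_1,\dots,\ell_n$, some $v\in V$ equals $\ell_k$ on $Q_k$ for every $k$;
- *separating* if $\Phi$ is injective on $\overline{\mathcal X}$ and is a $C^1$ immersion on a dense open subset of $\mathcal X$.

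### 2.2 Free spaces are universal

**Proposition 2.3.** For each $k$, let $V_k$ be free on a finite family of disjoint cubes. Suppose that their largest diameter tends to $0$ and their total probability tends to $1$. Then $\inf_{g\in V_k^m}J(g)\to0$ for every model $u$ and every $m\ge1$.

*Proof.* Let $M_k$ replace a vector field by its $\pi$-average on each cube and by $0$ elsewhere. These operators are contractions of $L^2(\pi)$. They converge to the identity on continuous compactly supported fields, hence on all fields. Choose $g_1\in V_k$ with $\nabla g_1=M_k\nabla u$ on the cubes. Any $g$ with first component $g_1$ has $J(g)\le\|\nabla u-M_k\nabla u\|_{L^2(\pi)}^2$. ∎

The position of the cubes can be changed with the PL disc theorem [14, Chapter 3], which we use in the following form.

**Lemma 2.4.** Given two families $(Q_k)$ and $(Q_k')$ of $n$ disjoint cubes, there is a PL homeomorphism of $\mathcal X$, equal to the identity outside a compact set, that maps each $Q_k$ affinely onto $Q_k'$.

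## 3 Universal feature spaces with error bounds

**Theorem 3.1.** Let $d\ge3$, let $X$ satisfy a Poincaré inequality, and let $Q_1,\dots,Q_n$ be disjoint cubes. There are a piecewise affine feature space $V$ with $K=n(d+1)$, free on these cubes, and a constant $C$ with the following properties. For all $1\le m\le d-2$, all $g\in V^m$ and all models $u$:

1. any two points in a level set of $g$ in $\mathcal X$ are joined by a polygonal path in that level set;
2. if $m=1$, then $\mathcal E(g)\le C\,J(g)$;
3. if $u$ is bounded, then $\mathcal E(g)\le C\,\|u\|_\infty J(g)^{1/2}$.

The Poincaré hypothesis is necessary for (2), as $g=0$ shows. Applying (2) to $u\cdot(\eta\circ g)$ for cutoffs $\eta$ gives the Poincaré inequality for $u$ on almost every level set, with the same constant. A polygonal path has a $C^1$ parametrization, so property (1) is the connectedness assumption of [4].

### 3.1 Construction

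Color the vertices of a simplicial complex with $0,1,\dots,K$. Neighboring vertices may have the same color. For a set $S$ of colors, an *$S$-simplex* has exactly one vertex of each color in $S$ and no other vertex. Two $S$-simplices are *adjacent* if they are facets of a common simplex.

**Proposition 3.2.** For $d\ge3$ and $K\ge d+1$, there is a colored PL triangulation $T$ of the $d$-ball such that:

- (a) all boundary vertices have color $0$;
- (b) an $S$-simplex exists for every set $S$ of at most $d$ colors, and for every set of $d+1$ nonzero colors;
- (c) if $1\le|S|\le d-1$, any two $S$-simplices are joined by a chain of adjacent $S$-simplices.

The proof is in Appendix A.

We now thicken every simplex of $T$ into a block of positive volume. Write the points of $|T|$ in barycentric coordinates $\lambda=(\lambda_v)$. The dual cell of a simplex $\sigma$ is
$$
\sigma^*=\{\nu\in|T|:\ \nu_v=\max_w\nu_w\text{ for every vertex }v\text{ of }\sigma\}.
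$$
It is a PL ball of dimension $d-\dim\sigma$, and $\sigma^*\subset\partial\tau^*$ when $\tau$ is a proper face of $\sigma$.

Given $\lambda$, let $s>0$ be the unique solution of $\sum_v(2\lambda_v-s)_+=1$, and set
$$
\mu_v=(2\lambda_v-s)_+,\qquad \nu_v=\min(2\lambda_v,s).
$$
The map $\lambda\mapsto(\mu,\nu)$ is a PL homeomorphism from $|T|$ onto the union of the *blocks* $\sigma\times\sigma^*$. Its inverse is $\lambda=(\mu+\nu)/2$. This is a form of the usual handle decomposition of a triangulation.

Identify $|T|$ with a cube $D\subset\mathcal X$ by a PL homeomorphism. For $1\le i\le K$, define
$$
\Phi_i=\sum_{v\text{ of color }i}\mu_v\ \text{ on }D,\qquad\Phi_i=0\ \text{ outside }D.
$$
These functions are continuous by (a). Let $V_0=\operatorname{span}\{1,\Phi_1,\dots,\Phi_K\}$.

Split the nonzero colors into $n$ groups of size $d+1$. By (b), each group colors a $d$-simplex. On its block, the $\Phi_i$ of that group are the barycentric coordinates $\mu_v$, and the other $\Phi_i$ vanish. Choose a cube $Q_k'$ inside the $k$-th such block, small enough that the identification is affine on it. Then $V_0$ is free on $Q_1',\dots,Q_n'$.

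Let $h$ be the homeomorphism of Lemma 2.4, and put $V=\{v\circ h:v\in V_0\}$. The map $h$ is bi-Lipschitz and is the identity off a compact set. The integrand of $J$ is the squared norm of $\mathrm du$ on $\ker\nabla g$. Hence composing both $u$ and $g$ with $h$ changes $J$ and $\mathcal E$ by bounded factors only. It therefore suffices to prove (1)–(3) for $V_0$.

### 3.2 Connected level sets

Fix $g\in V_0^m$. There are $z_0,\dots,z_K\in\mathbb R^m$ such that $g=z_0$ outside $D$ and $g(\mu,\nu)=\Gamma(\mu)$ in $D$. Here $\Gamma$ is affine on each simplex of $T$ and sends every vertex of color $i$ to $z_i$.

Call $\sigma$ a *carrier* of $z$ if $\Gamma$ is injective on $\sigma$ and $z$ is the image of a point in the relative interior of $\sigma$.

**Lemma 3.3.** Let $\sigma,\sigma'$ be carriers of $z$ with colors in $S$. There is a sequence
$$
\sigma=\tau_0,\ \rho_1,\ \tau_1,\ \dots,\ \rho_r,\ \tau_r=\sigma'
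$$
of simplices with colors in $S$ such that the $\tau_i$ are distinct carriers of $z$, both $\tau_{i-1}$ and $\tau_i$ are faces of $\rho_i$, and $\mathrm d\Gamma$ has a one-dimensional kernel on $\rho_i$.

*Proof.* Consider the polytope
$$
P=\Big\{t\in\mathbb R_+^S:\ \sum t_i=1,\ \sum t_iz_i=z\Big\}.
$$
Its vertices are the points whose support $R$ indexes affinely independent $z_i$. The carriers with colors in $S$ are exactly the $R$-simplices for these supports. Since $|R|\le m+1\le d-1$, property (c) joins any two carriers with the same $R$.

The interior points of an edge of $P$ have a common support $R'$, whose $z_i$ have a one-dimensional space of affine dependences. Thus $|R'|\le m+2\le d$. By (b) there is an $R'$-simplex, and it has as faces a carrier for each end of the edge.

The graph of $P$ is connected, so these two kinds of steps join $\sigma$ to $\sigma'$. Deleting loops makes the $\tau_i$ distinct. ∎

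*Proof of Theorem 3.1(1).* The set $\mathcal X\setminus\operatorname{int}D$ is polygonally connected and $g$ is constant on it, so we need only consider points $(\mu,\nu)$ of $D$. If $\Gamma$ is not injective on the smallest simplex containing $\mu$, move $\mu$ along the kernel until it reaches a proper face, keeping $\nu$ fixed. Repeating this brings $\mu$ into a carrier.

Then follow the sequence of Lemma 3.3. At step $i$, move $\nu$ within $\tau_{i-1}^*$ to a point of $\rho_i^*$, and move $\mu$ along the segment $\rho_i\cap\Gamma^{-1}(z)$. The value of $g$ never changes. ∎

### 3.3 Bounding the error

We write $J=J(g)$. In this section, constants hidden by $\lesssim$ depend on $\pi$ and on the construction, but never on $u$ or $g$. Define
$$
u_\sigma(\mu)=\text{average of }u(\mu,\cdot)\text{ over }\sigma^*,\qquad\mu\in\sigma.
$$
Let $\nabla^0u_\sigma$ be the gradient of $u_\sigma$ along the kernel of $\mathrm d\Gamma$ on $\sigma$.

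On a block, $g$ is constant in these kernel directions and in all directions of $\nu$. We apply Jensen's inequality, the Poincaré inequality on $\sigma^*$, and the trace and Poincaré inequalities on $\tau^*$. For every $\sigma$ and every facet $\tau$ of $\sigma$, they give respectively
$$
\int_\sigma\|\nabla^0u_\sigma\|^2\lesssim J,\qquad
\int_{\sigma\times\sigma^*}|u-u_\sigma|^2\lesssim J,\qquad
\int_\tau|u_\sigma-u_\tau|^2\lesssim J. \tag{2}
$$

Call $\sigma$ *injective* if $\Gamma$ is injective on it. For such a simplex, set $A_\sigma=\Gamma(\sigma)$ and $U_\sigma=u_\sigma\circ(\Gamma|_\sigma)^{-1}$. Volumes $|\cdot|$ and integrals over $A_\sigma$ are taken in its affine hull, with counting measure in dimension $0$. Each $U_\sigma$ is a candidate profile, and the next lemma compares two candidates.

**Lemma 3.4.** Let $\sigma,\sigma'$ be injective simplices whose images $A,A'$ have the same affine hull, and let $H=\operatorname{conv}(A\cup A')$. Then
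$$
\int_{A\cap A'}|U_\sigma-U_{\sigma'}|^2\lesssim|H|\,J
\qquad\text{and}\qquad
|H|\,|A\cap A'|\lesssim|A|\,|A'|. \tag{3}
$$

*Proof.* Let $j=\dim\sigma$, and let $S$ be the set of colors of $\sigma$ and $\sigma'$. Every simplex with colors in $S$ is mapped into $H$. For almost every $z\in A\cap A'$, both $\sigma$ and $\sigma'$ are carriers of $z$, and all carriers with colors in $S$ have dimension $j$. In Lemma 3.3, each $\rho_i$ then has dimension $j+1$, and $r$ is at most the number of simplices of $T$.

Telescoping along the sequence and using Cauchy–Schwarz gives
$$
|U_\sigma(z)-U_{\sigma'}(z)|^2\lesssim
\sum_\rho\int_{\rho\cap\Gamma^{-1}(z)}\|\nabla^0u_\rho\|^2
+\sum_\rho\ \sum_{\tau:\,z\in A_\tau}|u_\rho-u_\tau|^2\big((\Gamma|_\tau)^{-1}z\big).
$$
Here $\rho$ ranges over the $(j+1)$-simplices with colors in $S$ on which $\Gamma$ has rank $j$, and $\tau$ over the injective facets of $\rho$.

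Integrate in $z$ with the coarea formula. The Jacobian of $\Gamma|_\tau$ is $|A_\tau|/|\tau|\lesssim|H|$. The coarea factor of $\Gamma|_\rho$, multiplied by $|\rho|$, is the integral of the lengths of the fibers. That integral is at most $|H|\operatorname{diam}\rho$. The first bound now follows from (2).

The second bound is of Rogers–Shephard type [13]. We may assume $0\in A\cap A'$. Put $B=A-A$ and $B'=A'-A'$, so that $H\subset B+B'$ and $A\cap A'\subset B\cap B'$. If $x=b+b'\in B+B'$, then $2B\cap(x-2B')$ contains $b+(B\cap B')$. Integrating the volume of this intersection over $x$ gives
$$
|B+B'|\,|B\cap B'|\le4^j|B|\,|B'|.
$$
The ratios $|B|/|A|$ and $|B'|/|A'|$ depend only on $j$, because all $j$-simplices are affinely equivalent. ∎

*Proof of Theorem 3.1(2) and (3).* Order the injective simplices by increasing dimension, and within each dimension by increasing $|A_\sigma|$. Set $f(z)=U_\sigma(z)$, where $\sigma$ is the first one with $z\in A_\sigma$. This defines a Borel function on the whole range of $g$. For every simplex, let
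$$
r(\sigma)=\frac1{|\sigma|}\int_\sigma|u_\sigma-f\circ\Gamma|^2.
$$

*Step 1: reduction to simplices.* We claim that
$$
\mathcal E(g)\lesssim J+\sum_\sigma r(\sigma). \tag{4}
$$
The contribution of $D$ is bounded by the middle inequality of (2).

Outside $D$ we have $\nabla g=0$, so $\int_{\mathcal X\setminus D}\|\nabla u\|^2\pi\le J$. Let $W$ be the shell between $D$ and a slightly larger concentric cube, and let $c$ be the mean of $u$ on $W$. By reflection, a cutoff and the Poincaré inequality on $W$, the restriction of $u-c$ to $\mathcal X\setminus D$ extends into $D$ with Dirichlet energy $\lesssim J$. This extension has mean zero on $W$, so the Poincaré inequality for $X$ gives
$$
\int_{\mathcal X\setminus D}|u-c|^2\pi\lesssim J.
$$
The block of a boundary vertex $v$ shares a $(d-1)$-dimensional patch with $\partial W$. The trace inequalities on its two sides give $|c-u_v|^2\lesssim J$. Since $|u_v-f(z_0)|^2=r(v)$, this proves (4).

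*Step 2: reduction to injective simplices.* Suppose $\sigma$ is not injective. Foliate it by parallel segments in a direction of the kernel of $\mathrm d\Gamma$. The function $f\circ\Gamma$ is constant on each segment. Integrating from an endpoint gives
$$
\int_\sigma|u_\sigma-f\circ\Gamma|^2\lesssim\int_\sigma\|\nabla^0u_\sigma\|^2+\int_{\partial\sigma}|u_\sigma-f\circ\Gamma|^2,
$$
with a constant that depends only on $\operatorname{diam}\sigma$. By (2), $r(\sigma)\lesssim J+\sum_\tau r(\tau)$, where $\tau$ ranges over the facets of $\sigma$. By induction on the dimension, the sum in (4) may be restricted to injective simplices.

*Step 3: comparison of candidates.* Let $\sigma$ be injective. For almost every $z\in A=A_\sigma$, the simplex $\sigma'$ that defines $f(z)$ has an image $A'$ with the same affine hull as $A$, and $|A'|\le|A|$. Hence $r(\sigma)$ is at most a sum of boundedly many terms
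$$
e=\frac1{|A|}\int_{A\cap A'}|U_\sigma-U_{\sigma'}|^2,\qquad\omega:=\frac{|A\cap A'|}{|A|}>0.
$$

If $m=1$, then $A$ and $A'$ are equal points or overlapping intervals. Thus $|H|\le2|A|$, and (3) gives $e\lesssim J$. This proves (2).

For general $m$, the two bounds in (3) give
$$
e\lesssim\frac{|H|}{|A|}J\lesssim\frac{|A'|}{|A\cap A'|}J\le\frac J\omega.
$$
We also have $e\le4\|u\|_\infty^2\omega$. The geometric mean of these estimates is $e\lesssim\|u\|_\infty J^{1/2}$, and so $\mathcal E(g)\lesssim J+\|u\|_\infty J^{1/2}$. This proves (3) when $J\le\|u\|_\infty^2$. In the other case, (3) follows from $\mathcal E(g)\le\|u\|_\infty^2$. ∎

**Remark 3.5 (Local active subspaces).** Every function in $V$ is affine on each $Q_k$, and these restrictions are independent. On $Q_k$, take as rows of $\nabla g$ the $m$ leading eigenvectors of $\mathbb E[\nabla u\nabla u^T\mathbf 1_{Q_k}]$. This minimizes $J$ over $V^m$ up to the additive term $\mathbb E[\|\nabla u\|^2\mathbf 1_{X\notin\bigcup Q_k}]$.

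## 4 Lower bounds for free spaces

### 4.1 The exponent

The loss in Step 3 occurs when two thin images $A$ and $A'$ cross. Intervals cannot cross in this way. With two or more features, such crossings are unavoidable.

**Theorem 4.1.** Let $m\ge2$, and let $V$ be any piecewise affine feature space that is free on two disjoint cubes. There are $c,C>0$ such that, for all small $\varepsilon>0$, some $g\in V^m$ and some Lipschitz model $0\le u\le1$ satisfy
$$
\mathcal E(g)\ge c\,\varepsilon,\qquad J(g)\le C\varepsilon^2.
$$
In particular, no bound $\mathcal E\le C'\|u\|_\infty^{2-2\alpha}J^\alpha$ with $1/2<\alpha\le1$ holds on $V^m$.

*Proof.* By adding zero components we may assume $m=2$. Shrink the cubes $Q,Q'$ until $\Phi$ is affine on each. By freeness, the affine hulls $Y$ of $\Phi(Q)$ and $Y'$ of $\Phi(Q')$ have dimension $d$, and together span an affine space of dimension $2d+1$.

For $p\in\Phi(\operatorname{int}Q)$ and $p'\in\Phi(\operatorname{int}Q')$, put
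$$
M=\operatorname{aff}(Y'\cup\{p\}),\qquad M'=\operatorname{aff}(Y\cup\{p'\}).
$$
Then $M\cap Y=\{p\}$, $M'\cap Y'=\{p'\}$, and $M\cap M'$ is the line $pp'$.

Let $\mathcal F$ be the finite family of affine hulls of the images of the pieces of $\Phi$, omitting those contained in $Y$ or in $Y'$. For generic $(p,p')$, every $F\in\mathcal F$ has two properties.

- *$F$ lies in neither $M$ nor $M'$.* Indeed, $F\subset M$ forces $M=\operatorname{aff}(Y'\cup F)$, which determines $p$. The case of $M'$ is symmetric.
- *No hyperplane of $F$ lies in the line $pp'$.* Otherwise $F$ is a plane containing this line, or a line meeting it. In the first case, $p$ lies in $F\cap Y$, which has dimension at most $1<d$. In the second, either $p$ is the single point of $F\cap Y$, or $p'$ is the single point of $F\cap Y'$, or the meeting point lies outside $Y\cup Y'$. Such a meeting point determines $(p,p')$, so these last pairs lie on a curve.

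Let $\ell_1$ be a generic affine function on $\mathbb R^K$ that vanishes on $M$. Each set $F_1=F\cap\{\ell_1=0\}$ is empty or a hyperplane of $F$. In the latter case it is not contained in $M'$. For if $F\cap M'$ is a hyperplane of $F$, the second property shows that it is not contained in $M$, so a generic $\ell_1$ does not vanish on it.

A generic affine function $\ell_2$ that vanishes on $M'$ is therefore not identically zero on any nonempty $F_1$. Consequently,
$$
\text{on each }F\in\mathcal F,\text{ the map }(\ell_1,\ell_2)\text{ has rank }2\text{ or has no zero.} \tag{5}
$$
Generically, $\ell_1$ is also nonzero on $Y$ and $\ell_2$ is nonzero on $Y'$.

Choose an affine function $a_1$ that vanishes on $M'$ and is linearly independent of $\ell_2$ on $Y'$. Choose $a_2$ that vanishes on $M$ and is linearly independent of $\ell_1$ on $Y$. Define
$$
g=(\ell_1+\varepsilon a_1,\ \ell_2+\varepsilon a_2)\circ\Phi,\qquad u=\chi(\Phi)\,\eta(g/\varepsilon).
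$$
Here $\chi$ and $\eta$ are fixed smooth functions with values in $[0,1]$. The function $\chi$ equals $1$ near $Y$ and $0$ near $Y'$. The function $\eta$ equals $1$ on the unit disc and vanishes outside the disc of radius $2$.

On $Q$ we have $g=(\ell_1,\varepsilon a_2)\circ\Phi$, and on $Q'$ we have $g=(\varepsilon a_1,\ell_2)\circ\Phi$. On a disc $\|z\|\le c_1\varepsilon$ with $c_1\le1$, each cube therefore contributes a density of at least $c_1/\varepsilon$ to the law of $g(X)$. Over this disc, $u=1$ in $Q$ and $u=0$ in $Q'$. Hence $\mathcal E(g)\ge c\varepsilon$.

The gradient of $\eta(g/\varepsilon)$ lies in the range of $\nabla g^T$ and does not contribute to $J$. Since $\Phi$ is bounded and Lipschitz,
$$
J(g)\le C_1\,\mathbb P\big(\Phi(X)\notin Y\cup Y',\ \|(\ell_1,\ell_2)(\Phi(X))\|\le C_1\varepsilon\big).
$$
By (5) and the boundedness of $\pi$, this is $O(\varepsilon^2)$. ∎

### 4.2 The constant

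**Proposition 4.2.** Let $V$ be any feature space that is free on disjoint cubes of total probability $1-\varepsilon$. Fix $a<b$. Let $p_-$ and $p_+$ be the total probabilities of the cubes contained in $\{x_1\le a\}$ and in $\{x_1\ge b\}$. Then some $g\in V$ and some model $0\le u\le1$ satisfy
$$
\mathcal E(g)\ge p_-p_+,\qquad J(g)\le\varepsilon/(b-a)^2.
$$

*Proof.* Take $g=1$ on these two groups of cubes and $g=0$ on the other cubes. With $\eta(t)=\min(1,t_+)$, put
$$
u=\eta(g)\,\eta\Big(\frac{x_1-a}{b-a}\Big).
$$
The integrand of $J$ is at most $(b-a)^{-2}$ and vanishes on the cubes. On the level set $\{g=1\}$, the model equals $0$ with probability at least $p_-$ and $1$ with probability at least $p_+$. ∎

Thus, along any sequence as in Proposition 2.3, the constant in (1) is at least of order $1/\varepsilon$. The constant in Theorem 3.1(3) is at least of order $\varepsilon^{-1/2}$.

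## 5 Features that separate points

The features of Section 3 are constant along the dual cells. The spaces used in [4] contain the linear functions and are therefore separating. For separating spaces, the possible size depends sharply on the ratio $d/m$.

**Theorem 5.1.** Let $\mathcal X$ be bounded and let $1\le m<d$.

1. Suppose $d\le2m$, and let $V$ be separating with $K\ge d+2$. Then there are $g\in V^m$ with a disconnected level set in $\mathcal X$, and a Lipschitz model $u$, such that $J(g)=0<\mathcal E(g)$.
2. Suppose $\overline{\mathcal X}$ is a convex polytope with interior $\mathcal X$. There is a separating piecewise affine space $V$ such that every $g\in V^m$ has connected level sets in $\overline{\mathcal X}$, and $J(g)=0$ implies $u=f\circ g$ for every Lipschitz $u$. One can take $K=d+1$. If $d\ge2m+1$, one can instead take $V$ free on any prescribed disjoint cubes, so that $K$ is arbitrarily large.

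### 5.1 Disconnected level sets persist

Both parts use the following lemma. A zero of $g$ is *regular* if $g$ is $C^1$ near it and has rank $m$ there.

**Lemma 5.2.** Let $\mathcal X$ be bounded, $V$ separating and $m<d$. Suppose that some element of $V^m$ has a disconnected level set in $\overline{\mathcal X}$. Then there are open sets $O_1,O_2$ with disjoint closures, and a nonempty open set $\mathcal U\subset V^m$, such that every $g\in\mathcal U$ has these properties:

- all zeros of $g$ in $\overline{\mathcal X}$ lie in $O_1\cup O_2$;
- each $O_i\cap\mathcal X$ contains a regular zero of $g$;
- $J(g)=0<\mathcal E(g)$ for some Lipschitz model $u$.

*Proof.* Subtract a constant so that the level is $0$. Split the compact zero set into two nonempty closed parts, with bounded neighborhoods $O_1,O_2$ whose closures are disjoint. By compactness, the first property survives small changes of $g$.

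Choose $x_i\in O_i\cap\mathcal X$ very close to the $i$-th part, inside the open set where $\Phi$ is an immersion. Since $\Phi$ is injective, a small change of $g$ makes it vanish at both $x_1$ and $x_2$. The functions of $V$ that vanish at both points have gradients at $x_i$ filling a subspace of dimension at least $d-1\ge m$. A further small generic change therefore makes both zeros regular. Regular zeros persist under perturbation, which gives $\mathcal U$.

For $g\in\mathcal U$, take a smooth $\eta$ equal to $1$ near $0$, with support so small that its preimage lies in $O_1\cup O_2$. Take a smooth $\chi$ equal to $1$ on $O_1$ and $0$ on $O_2$, and put $u=\chi\cdot(\eta\circ g)$. Then $\nabla u=\chi\,\nabla g^T\nabla\eta(g)$, so $J(g)=0$. Near $0$, each $O_i$ contributes a density bounded below to the law of $g(X)$. The model equals $1$ on the first contribution and $0$ on the second, so $\mathcal E(g)>0$. ∎

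The model in this lemma is as smooth as the features. For $C^1$ features, Theorem 5.1(1) therefore holds within the regularity class of [4].

### 5.2 The obstruction for $d\le2m$

The level sets of the maps in $V^m$ correspond to the sections of $\Phi(\overline{\mathcal X})$ by affine subspaces of codimension at most $m$. By Lemma 5.2, Theorem 5.1(1) follows from the next proposition.

**Proposition 5.3.** Let $Z\subset\mathbb R^K$ be a compact set that affinely spans $\mathbb R^K$ and is homeomorphic to a subset of $\mathbb R^d$. Suppose that its intersection with every affine subspace of codimension at most $m$ is connected or empty. If $m<d\le2m$, then $K\le d+1$.

*Proof.* Suppose $K\ge d+2$. Let $\mathcal C=\operatorname{conv}Z$, and let $F(\theta)$ be the face of $\mathcal C$ on which $y\mapsto\theta\cdot y$ is maximal.

*Step 1: if $\dim F(\theta)\le m$, then $F(\theta)\subset Z$.* Take two distinct points of $Z\cap F(\theta)$. The line through them is cut out of $\operatorname{aff}F(\theta)$ by at most $m-1$ affine equations. Together with the equation of the supporting hyperplane, these define a section of $Z$ that lies in the line. This section is connected, so it contains the segment between the two points. Thus $Z\cap F(\theta)$ is convex. Its convex hull is $F(\theta)$, which proves the claim.

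*Step 2: a retraction onto an $m$-dimensional set.* View the unit sphere $\mathbb S^{d+1}\subset\mathbb R^{d+2}$ as a subset of $\mathbb R^K$. Fix $\delta>0$ with $\delta^2$ irrational. Write each of the $d+2$ coordinates of $\theta\in\mathbb S^{d+1}$ as
$$
\theta_i=c_i+\tfrac\delta2s_i,\qquad c_i\in\delta(\mathbb Z+\tfrac14),\quad|s_i|\le1.
$$
Let $w(\theta)$ be the $(m+1)$-th smallest of the numbers $|s_i|$. It is continuous. Where $w>0$, define the continuous map $q$ by
$$
q(\theta)_i=c_i+\tfrac\delta2\max\big(-1,\min(1,s_i/w(\theta))\big).
$$
All but at most $m$ coordinates of $q(\theta)$ lie in $\delta(\mathbb Z+\frac34)$. Thus $q$ takes values in a finite union $\Sigma$ of closed $m$-dimensional cubes. Moreover, $\|q(\theta)-\theta\|\le\delta\sqrt{d+2}$.

The numbers $w(\theta)$ and $w(-\theta)$ never vanish together. If they did, $m+1$ coordinates would lie in $\delta(\mathbb Z+\frac14)$ and $m+1$ others in $\delta(\mathbb Z-\frac14)$. Since $2m+2\ge d+2$, these would be all the coordinates, and $1=\|\theta\|^2$ would be a rational multiple of $\delta^2$.

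*Step 3: general position.* The face $F(\theta)$ is the subdifferential at $\theta$ of the support function of $\mathcal C$. For a convex function on $\mathbb R^K$, the set where the subdifferential has dimension at least $m+1$ has Hausdorff dimension at most $K-m-1$ [2]. The projection of this set along any $m$-plane is Lebesgue-null, so almost every translate of $\Sigma$ misses it. By Step 1, we can fix $a$ with $\|a\|\le\delta$ such that $F(\xi)\subset Z$ for all $\xi\in\Sigma+a$.

*Step 4: Borsuk–Ulam.* Extend an embedding of $Z$ in $\mathbb R^d$ to a continuous map $\Psi:\mathcal C\to\mathbb R^d$. For $t>0$, let $y_t(\xi)$ be the unique maximizer of $\xi\cdot y-t\|y\|^2$ over $\mathcal C$. It is continuous in $\xi$. The map
$$
\theta\mapsto w(\theta)\,\big(1,\ \Psi(y_t(q(\theta)+a))\big)\in\mathbb R^{d+1},
$$
extended by $0$ where $w=0$, is continuous on $\mathbb S^{d+1}$. By the Borsuk–Ulam theorem [10], it takes the same value at some pair $\pm\theta$. By Step 2, $w(\theta)=w(-\theta)>0$. Hence $\Psi(y_t(\xi_+))=\Psi(y_t(\xi_-))$, where $\xi_\pm=q(\pm\theta)+a$.

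Let $t\to0$ along a subsequence. We obtain a unit vector $\theta$, points $\xi_\pm\in\Sigma+a$ within $O(\delta)$ of $\pm\theta$, and points $y_\pm\in F(\xi_\pm)\subset Z$ with $\Psi(y_+)=\Psi(y_-)$. Since $\Psi$ is injective on $Z$, we have $y_+=y_-$.

Finally, let $\delta\to0$ along a subsequence. In the limit, one point of $\mathcal C$ both maximizes and minimizes a nonzero linear function. This is impossible, because $\mathcal C$ has nonempty interior. ∎

### 5.3 The matching examples

*Proof of Theorem 5.1(2).* Let $B$ be a PL triangulated $d$-ball in which any $m+1$ vertices span a simplex. View $B$ as a subcomplex of the full simplex $\Delta$ on its vertices. Identify $\overline{\mathcal X}$ with $|B|$ by a PL homeomorphism, and let $V$ consist of the restrictions of the affine functions on $\Delta$. This space is separating and piecewise affine.

*Connectedness.* Suppose that some level set is disconnected. Choose $g\in\mathcal U$ as in Lemma 5.2, generic so that it has no zero on any $(m-1)$-face of $\Delta$. The vertices of the polytope $P=\Delta\cap\{g=0\}$ are then its intersections with $m$-faces, and its edges are its intersections with $(m+1)$-faces. All its vertices lie in $|B|$. Each $O_i$ contains one of them, because a simplex of $B$ that meets $P$ does so in a face of $P$.

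Define an $m$-cochain $\gamma$ modulo $2$ by setting $\gamma(\sigma)=1$ exactly when $\sigma$ contains a vertex of $P$ lying in $O_1$. An edge of $P$ contained in $|B|$ has both ends in the same $O_i$, so $\gamma$ is a cocycle on $B$. Since $B$ is a ball, $\gamma$ is a coboundary. The complexes $B$ and $\Delta$ have the same $m$-skeleton, so $\gamma$ is a coboundary on $\Delta$ as well, and hence a cocycle there. Thus no edge of $P$ joins $O_1$ to $O_2$. This contradicts the connectedness of the graph of $P$.

*Factorization.* If $J(g)=0$, then by continuity $u$ is constant on the intersection of a level set with each closed simplex on which $g$ is affine. A level set is a connected union of finitely many such pieces. Hence $u$ is constant on it, and $u=f\circ g$.

*Choice of $B$.* We take the boundary of a simplicial $(d+1)$-polytope and remove one open facet. The $(d+1)$-simplex is admissible for every $m<d$ and gives $K=d+1$.

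Now let $d\ge2m+1$. We need a polytope in which any $m+1$ vertices span a face, and which has $n+1$ vertex-disjoint facets.

- For odd $d$, take the cyclic polytope with $(n+1)(d+1)$ vertices. Any $(d+1)/2$ vertices span a face, and any $d+1$ consecutive vertices span a facet [7].
- For even $d$, we have $d\ge2m+2$. Take the points $(t,t^2,\dots,t^d,-\operatorname{dist}(t,\mathbb Z)^2)$, with $d+1$ values of $t$ within $1/4$ of each integer $k=1,\dots,n+1$. The polynomial $\prod_{i=0}^m(t-t_i)^2$ exposes any $m+1$ of them. The function $(t-k)^2-\operatorname{dist}(t,\mathbb Z)^2$ exposes the $k$-th group. A small generic perturbation makes the polytope simplicial and keeps these faces.

Remove one of the $n+1$ facets. The space $V$ is free on small cubes inside the other $n$, and Lemma 2.4 moves these cubes to the prescribed ones. ∎

**Remark 5.4.** If $\overline{\mathcal X}$ is a simplex, a Schlegel diagram realizes $B$ as an ordinary mesh of it. For $d\ge2m+1$ this gives standard piecewise affine finite element spaces of arbitrarily large dimension, containing the linear functions, in which all $m$-tuples have connected level sets.

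## 6 Conclusion

A linear space of features can be arbitrarily expressive and still carry a uniform gradient-based error bound. Under the hypotheses of Theorem 3.1, the bound is linear in $J$ for one feature. For $2\le m\le d-2$ and bounded models it has exponent $1/2$, which is optimal among piecewise affine spaces that are free on two cubes. For separating features on a convex polytope, the largest $K$ for which a vanishing loss forces a vanishing error jumps from $d+1$ to infinity between $d=2m$ and $d=2m+1$.

We do not claim that the product $C\inf J$ tends to zero along our spaces, and Proposition 4.2 shows that $C$ must diverge. Finiteness of the constant is therefore a weaker property than convergence of the resulting certificate. It remains open whether Theorem 3.1 holds with $C^1$ features. It is also open whether universal linear spaces of another kind can satisfy (1) for $m\ge2$.

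## Appendix A. Proof of Proposition 3.2

A subcomplex is *full* if it contains every simplex whose vertices it contains. The complement of a full subcomplex deformation retracts onto the subcomplex spanned by the remaining vertices. We also use [1, Theorem 2]: a finite simplicial complex that PL embeds in a PL manifold is a subcomplex of some triangulation of that manifold.

*Step 1: a complex with nonzero colors.* Take an $R$-simplex $\sigma_R$ for each set $R$ of $d+1$ nonzero colors. Take an $I$-simplex $h_I$, called a *hub*, for each set $I$ of $d-1$ nonzero colors. All these simplices are disjoint.

Whenever $I\subset R$, join the $I$-face of $\sigma_R$ to $h_I$ by a prism. List the vertices of its two ends as $a_1,\dots,a_{d-1}$ and $b_1,\dots,b_{d-1}$, in increasing order of color. Triangulate the prism by the simplices
$$
\{a_1,\dots,a_l,b_l,\dots,b_{d-1}\},\qquad1\le l\le d-1.
$$
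Call the resulting complex $L$. It is homotopy equivalent to a graph, with one edge for each prism. Its only $d$-simplices are the $\sigma_R$.

*Step 2: embedding $L$.* Place the simplices $\sigma_R$ and $h_I$ in disjoint balls of $\mathbb R^d$. Start each prism at its face of $\sigma_R$ as a flat fin, in a direction interior to the normal cone of that face. End it at $h_I$ as a flat fin orthogonal to $h_I$, using different directions for different prisms. These fins are disjoint away from their bases. Taper each fin so that it leaves its ball with a very small cross-section.

Since $d\ge3$, matching ends can be joined by disjoint arcs outside the balls. Carry the small $(d-2)$-simplex along each arc with a normal frame. Only $d-2$ of the $d-1$ normal vectors are prescribed at the ends, so the orientations can be matched and such a frame exists. A fine polyhedral approximation of these thin tubes gives a PL embedding of $L$ in $\mathbb R^d\subset\mathbb S^d$.

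*Step 3: the triangulation.* By [1], $L$ is a subcomplex of a PL triangulation of $\mathbb S^d$. Make $L$ full by stellar subdivision of the simplices outside it. Then subdivide the interior of one $d$-simplex outside $L$, so as to create a $d$-simplex disjoint from $L$. Give color $0$ to all vertices outside $L$.

Removing the interior of the new simplex leaves a PL ball $T$ that satisfies (a). The removal affects neither (b) nor (c), so we check those in the sphere.

*Step 4: property (b).* Sets of nonzero colors are realized by faces of the $\sigma_R$. By fullness, a simplex of $L$ that lies in no $\sigma_R$ has a vertex of color $0$ in its link. Applying this to the hubs realizes the sets that contain $0$.

*Step 5: property (c) when $0\notin S$.* By fullness, all $S$-simplices lie in $L$. Within a prism with $I\supset S$, they form a chain from one end to the other, obtained by replacing the $a_l$ with the $b_l$ one at a time. Every $S$-simplex is thus chained to the $S$-face of some $\sigma_R$.

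If $R,R'\supset S$ differ by one exchange of colors, their $S$-faces are chained through a hub $h_I$ with $S\subset I\subset R\cap R'$. Such exchanges connect all sets $R\supset S$.

*Step 6: property (c) when $0\in S$.* Since $L$ is homotopy equivalent to a graph and $d\ge3$, its complement is connected by Alexander duality. Hence the vertices of color $0$ span a connected subcomplex. This settles $S=\{0\}$.

Now let $S=S_0\cup\{0\}$ with $1\le|S_0|\le d-2$, and let $\tau$ be an $S_0$-simplex. We claim that the link of $\tau$ in $L$ is contractible.

- Suppose $\tau$ lies in no $\sigma_R$ and in no hub. Then it lies in exactly one prism, and on its boundary because $|S_0|<d-1$. Its link is a ball.
- Otherwise, $\tau$ is a proper face of some $\sigma_R$ or hub, and its link there is a nonempty simplex. Each prism containing $\tau$ adds a ball, attached along the nonempty face with colors $I\setminus S_0$. The union is contractible.

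This link is a full subcomplex of the link of $\tau$ in $\mathbb S^d$, which is a sphere. By Alexander duality, the vertices of color $0$ in that sphere span a nonempty connected subcomplex. All $S$-simplices containing $\tau$ are therefore chained together.

Finally, let $\tau,\tau'$ be distinct adjacent $S_0$-simplices, both facets of $\rho$. The simplex $\rho$ has a repeated color, so it lies in no $\sigma_R$, and its link contains a vertex $v$ of color $0$. The $S$-simplices $\tau\cup\{v\}$ and $\tau'\cup\{v\}$ are adjacent. Together with Step 5, this proves (c). ∎
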